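# A short proof of duality for multiobjective composed convex problems and location models with demand sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wanka, Boţ and Vargyas proved weak and strong duality for the multiobjective minimization of $f(g(x))$ over a normed space. Here the components of $g$ are real-valued, convex and continuous, and those of $f$ are real-valued, convex and componentwise increasing. Strong duality concerns points that are properly efficient in the sense of linear scalarization.

We give a short proof under the same assumptions. After a change of variables, a single Hahn–Banach extension of the zero functional supplies all the multipliers at once. No stability theorem, conjugate sum formula, subdifferential calculus or optimality condition is used. The duality theorems for location problems with convex sets as existing facilities are deduced from this result.

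**Keywords**: multiobjective duality, composed convex functions, Hahn–Banach theorem, location problems

The purpose of this note is to simplify the proof of the main result of Wanka, Boţ and Vargyas [11, Theorem 3]. That theorem assigns to each properly efficient solution of a multiobjective composed convex problem an efficient solution of a conjugate dual problem with the same objective value. It is applied in [11] to a multiobjective version of the location model of Nickel, Puerto and Rodríguez-Chía [7].

The proof in [11] has four stages. The conjugate of a perturbation function is calculated and then split by the infimal convolution formula [9]. Dual attainment is taken from Boţ and Wanka [3], whose work rests on Fenchel–Rockafellar perturbation theory [5]. Optimality conditions are derived next. Finally, these conditions are used to construct the dual solution.

One can also start from the calculus of composed convex functions. Boţ, Grad and Wanka [2] develop it by perturbation. Burke, Hoheisel and Nguyen [4] simplify it in finite dimensions by infimal convolution, and Nam, Hoang and Rector [6] obtain a chain rule in Asplund spaces from coderivatives. This route moves the work into the sum and chain rules, which then have to be proved.

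The argument below gives every function, inner or outer, its own variable. The primal problem becomes the minimization of a convex function $F$ over a subspace $M$. The dual feasible points are exactly the continuous linear functionals $L$ vanishing on $M$, and the dual objective is $\inf(F-L)$. Weak duality follows by restricting to $M$, and strong duality by extending the zero functional from $M$. The four stages are thus replaced by one substitution and one extension. We also reproduce the short proof of the extension theorem, so that the argument can be checked from first principles.

The ingredients are classical. Our $F$ is a variant of the perturbation function of [3] and [11]. We drop their variable $x$ and shift the argument of each outer function separately, which removes the infimal convolution. The Hahn–Banach theorem with a convex majorant is in Reed and Simon [8, Theorem III.5]. Deriving duality directly from Hahn–Banach is the approach of Simons [10], whose Theorem 7, like Zălinescu's duality formula [12, Theorem 2.7.1], is an abstract counterpart of our scalar step. The duality theorems themselves belong to [11], and the contribution here is their shorter derivation.

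Sections 1–3 contain the complete proof of the main theorem. Sections 4–6 derive the duality theorems for the location models.

# 1 The multiobjective composed convex problem

Let $X$ be a real normed space with topological dual $X^*$. Throughout, we assume that

- $g_j:X\to\mathbb R$, $j=1,\dots,m$, are convex and continuous;
- $f_i:\mathbb R^m\to\mathbb R$, $i=1,\dots,l$, are convex and componentwise increasing, i.e. $y\leqq y'$ implies $f_i(y)\le f_i(y')$.

The symbol $\leqq$ denotes the componentwise order. With $f=(f_1,\dots,f_l)$ and $g=(g_1,\dots,g_m)$, the primal problem is

$$(P)\qquad \operatorname*{v-min}_{x\in X}\ f(g(x)).$$

We use the solution concept of [11].

**Definition 1.** *A point $\bar x\in X$ is properly efficient for $(P)$ if it minimizes $x\mapsto\sum_{i=1}^l\lambda_if_i(g(x))$ over $X$ for some $\lambda\in\operatorname{int}\mathbb R^l_+$.*

The conjugate of a real-valued function $\varphi$ is $\varphi^*(x^*)=\sup_x\{\langle x^*,x\rangle-\varphi(x)\}$. It never equals $-\infty$, so all sums of conjugates below are well defined.

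Our only tool is the following form of the Hahn–Banach theorem, with its textbook proof (cf. [8]).

**Lemma 1.** *Let $E$ be a real vector space and let $\varphi:E\to\mathbb R$ be convex and nonnegative on a subspace $M$. Then there is a linear functional $L$ on $E$ with $L=0$ on $M$ and $L\le\varphi$ on $E$.*

*Proof.* By Zorn's lemma, the zero functional on $M$ has a maximal linear extension $L:N\to\mathbb R$ with $L\le\varphi$ on the subspace $N$. Suppose that $e\in E\setminus N$. For $v,w\in N$ and $r,s>0$, convexity gives

$$sL(v)+rL(w)\le(r+s)\,\varphi\Big(\frac{sv+rw}{r+s}\Big)\le s\varphi(v-re)+r\varphi(w+se).$$

Hence there is a real number $c$ such that, for all these $v,w,r,s$,

$$\frac{L(v)-\varphi(v-re)}{r}\le c\le\frac{\varphi(w+se)-L(w)}{s}.$$

Setting $L(e)=c$ extends $L$ to $N+\mathbb Re$ and preserves $L\le\varphi$. This contradicts maximality, so $N=E$. □

# 2 The scalarized problem and its dual

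Fix $\lambda\in\operatorname{int}\mathbb R^l_+$ and consider

$$(P_\lambda)\qquad \inf_{x\in X}\ \sum_{i=1}^l\lambda_if_i(g(x)).$$

Its dual in [11] is

$$(D_\lambda)\qquad \sup\ \Big\{v_\lambda(a,q,d):\ \sum_{i=1}^l\lambda_ia^i=d,\ \ \sum_{j=1}^mq_j=0\Big\},$$

where $a=(a^1,\dots,a^l)\in(\mathbb R^m)^l$, $q\in(X^*)^m$, $d\in\mathbb R^m$ and

$$v_\lambda(a,q,d)=-\sum_{i=1}^l\lambda_if_i^*(a^i)-\sum_{j=1}^m(d_jg_j)^*(q_j).$$

On the space $E=X^m\times(\mathbb R^m)^l$, with elements $(u,z)$, define

$$F(u,z)=\sum_{i=1}^l\lambda_if_i\big(G(u)+z^i\big),\qquad G(u)=\big(g_1(u_1),\dots,g_m(u_m)\big).$$

The function $F$ is convex, because the $g_j$ are convex and the $f_i$ are convex and increasing. On the subspace

$$M=\{((x,\dots,x),0):x\in X\}$$

it equals the objective function of $(P_\lambda)$.

Since all $\lambda_i$ are positive, the continuous linear functionals on $E$ are exactly the maps

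$$L(u,z)=\sum_{j=1}^m\langle q_j,u_j\rangle+\sum_{i=1}^l\lambda_i\langle a^i,z^i\rangle,\qquad q_j\in X^*,\ a^i\in\mathbb R^m.\tag{1}$$

Such an $L$ vanishes on $M$ if and only if $\sum_jq_j=0$.

**Proposition 1.** *If $L$ is given by (1) and $d=\sum_i\lambda_ia^i$, then $v_\lambda(a,q,d)=\inf_E(F-L)$.*

*Proof.* The substitution $y^i=G(u)+z^i$ gives

$$(F-L)(u,z)=\sum_{i=1}^l\lambda_i\big[f_i(y^i)-\langle a^i,y^i\rangle\big]+\sum_{j=1}^m\big[d_jg_j(u_j)-\langle q_j,u_j\rangle\big].\tag{2}$$

The variables $y^i\in\mathbb R^m$ and $u_j\in X$ range freely and independently, so the infimum can be taken bracket by bracket. □

**Theorem 1.** *Let $\mu=\inf(P_\lambda)$. Every feasible point of $(D_\lambda)$ satisfies $v_\lambda(a,q,d)\le\mu$. If $\mu$ is finite, some feasible point gives equality.*

*Proof.* For a feasible point, the functional (1) vanishes on $M$. Therefore

$$v_\lambda(a,q,d)=\inf_E(F-L)\le\inf_MF=\mu.$$

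Now let $\mu$ be finite. Since $F-\mu\ge0$ on $M$, Lemma 1 gives a linear $L$ with

$$L=0\ \text{ on }M,\qquad L\le F-\mu\ \text{ on }E.$$

The $g_j$ are continuous and the $f_i$ are increasing, so $F\le\sum_i\lambda_if_i\big(g(0)+(1,\dots,1)\big)$ near the origin. Thus $L$ is bounded above near the origin, and hence continuous. Write it in the form (1) and put $d=\sum_i\lambda_ia^i$. Then $(a,q,d)$ is feasible, and $v_\lambda(a,q,d)=\inf_E(F-L)\ge\mu$. □

*Remark 1.* The optimality conditions of [11, Theorem 1] are not needed below, but they can be read off from (2). By Theorem 1, a point $\bar x$ and a feasible $(a,q,d)$ are both optimal exactly when $F-L$ attains its infimum at $((\bar x,\dots,\bar x),0)$. This means that every bracket in (2) is minimal there, i.e. for all $i$ and $j$,

$$f_i(g(\bar x))+f_i^*(a^i)=\langle a^i,g(\bar x)\rangle,\qquad d_jg_j(\bar x)+(d_jg_j)^*(q_j)=\langle q_j,\bar x\rangle.$$

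# 3 Multiobjective duality

The multiobjective dual of [11] is

$$(D)\qquad \operatorname*{v-max}_{(a,q,d,\lambda,t)\in Y}\ h(a,q,d,\lambda,t),$$

with components

$$h_i(a,q,d,\lambda,t)=-f_i^*(a^i)-\frac1{l\lambda_i}\sum_{j=1}^m(d_jg_j)^*(q_j)+t_i,\qquad i=1,\dots,l,$$

and feasible set

$$Y=\Big\{(a,q,d,\lambda,t):\ \lambda\in\operatorname{int}\mathbb R^l_+,\ t\in\mathbb R^l,\ \sum_{i=1}^l\lambda_ia^i=d,\ \sum_{j=1}^mq_j=0,\ \sum_{i=1}^l\lambda_it_i=0\Big\}.$$

Directly from the definitions,

$$\sum_{i=1}^l\lambda_ih_i(a,q,d,\lambda,t)=v_\lambda(a,q,d)+\sum_{i=1}^l\lambda_it_i.\tag{3}$$

**Definition 2.** *A point $\bar\eta\in Y$ is efficient for $(D)$ if no $\eta\in Y$ satisfies both $h(\eta)\geqq h(\bar\eta)$ and $h(\eta)\ne h(\bar\eta)$.*

The next two statements are Theorems 2 and 3 of [11].

**Theorem 2 (weak duality).** *No pair $x\in X$, $\eta\in Y$ satisfies both $h(\eta)\geqq f(g(x))$ and $h(\eta)\ne f(g(x))$.*

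*Proof.* For such a pair, with $\eta=(a,q,d,\lambda,t)$, the positivity of the $\lambda_i$ and (3) would give $v_\lambda(a,q,d)>\sum_i\lambda_if_i(g(x))$. This contradicts Theorem 1. □

**Theorem 3 (strong duality).** *If $\bar x$ is properly efficient for $(P)$, then $(D)$ has an efficient solution $\bar\eta\in Y$ with $h(\bar\eta)=f(g(\bar x))$.*

*Proof.* Choose $\lambda\in\operatorname{int}\mathbb R^l_+$ such that $\bar x$ solves $(P_\lambda)$. Theorem 1 gives a point $(a,q,d)$, feasible for $(D_\lambda)$, with

$$v_\lambda(a,q,d)=\sum_{i=1}^l\lambda_if_i(g(\bar x)).$$

All conjugates in $v_\lambda(a,q,d)$ are therefore finite, and we may define

$$t=f(g(\bar x))-h(a,q,d,\lambda,0)\in\mathbb R^l.$$

By (3), $\sum_i\lambda_it_i=0$, so $\bar\eta=(a,q,d,\lambda,t)$ lies in $Y$. The choice of $t$ gives $h(\bar\eta)=f(g(\bar x))$, and Theorem 2 with $x=\bar x$ shows that $\bar\eta$ is efficient. □

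This completes the proof of the main theorem.

*Remark 2.* An extension principle cannot be avoided, because Theorem 3 implies the Hahn–Banach theorem for normed spaces (compare the "Hahn–Banach circle" in [1]). Let $\psi$ be a linear functional of norm at most one on a subspace $N\subseteq X$. Take $l=1$, $f(y)=y_1+y_2$ and

$$g_1(x)=\|x\|,\qquad g_2(x)=\inf_{v\in N}\{\|x-v\|-\psi(v)\}.$$

The function $g_2$ is convex and $1$-Lipschitz, with $g_2\ge-g_1$ on $X$ and $g_2\le-\psi$ on $N$. Hence $\bar x=0$ is properly efficient. For the dual solution of Theorem 3, finiteness of the conjugates forces $d=(\lambda,\lambda)$, $\|q_1\|\le\lambda$ and $q_1=-q_2=\lambda\psi$ on $N$. So $q_1/\lambda$ extends $\psi$ and has norm at most one.

# 4 Monotonic norms as outer functions

Let $\Phi_1,\dots,\Phi_l$ be monotonic norms on $\mathbb R^m$. This means that $|y|\leqq|y'|$ implies $\Phi_i(y)\le\Phi_i(y')$, where absolute values are taken componentwise. Let $\Phi_i^0$ be the dual norm. Put $\Phi_i^+(y)=\Phi_i(y^+)$, where $y_j^+=\max\{y_j,0\}$. We denote by $(P_\Phi)$ the problem $(P)$ with $f_i=\Phi_i^+$.

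The following facts appear in [3], and we prove them for completeness.

**Proposition 2.** *Each $\Phi_i^+$ is convex and componentwise increasing. Its conjugate at $b\in\mathbb R^m$ equals $0$ if $b\geqq0$ and $\Phi_i^0(b)\le1$, and equals $+\infty$ otherwise.*

*Proof.* The components of $y\mapsto y^+$ are nonnegative, convex and increasing, while $\Phi_i$ is convex and increasing on $\mathbb R^m_+$. This proves the first claim.

By positive homogeneity, $(\Phi_i^+)^*(b)$ is $0$ if $\langle b,\cdot\rangle\le\Phi_i^+$, and $+\infty$ otherwise. Suppose that this inequality holds. Testing it on the negatives of the unit vectors gives $b\geqq0$. Then $\langle b,y\rangle\le\langle b,|y|\rangle\le\Phi_i(|y|)=\Phi_i(y)$ for all $y$, so $\Phi_i^0(b)\le1$. Conversely, these two conditions give $\langle b,y\rangle\le\langle b,y^+\rangle\le\Phi_i^+(y)$. □

The dual $(D_\Phi)$ of [11] has the variables $I\subseteq\{1,\dots,m\}$, $a\in(\mathbb R^m_+)^l$, $p\in(X^*)^m$, $\lambda\in\operatorname{int}\mathbb R^l_+$ and $t\in\mathbb R^l$. With the abbreviation $d_j=\sum_i\lambda_ia^i_j$, it maximizes the vector with components

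$$h_k^\Phi(I,a,p,\lambda,t)=-\frac1{l\lambda_k}\sum_{j\in I}d_j\,g_j^*(p_j)+t_k,\qquad k=1,\dots,l,$$

subject to

$$\Phi_i^0(a^i)\le1\ \ (i=1,\dots,l),\qquad I=\{j:d_j>0\},\qquad\sum_{j\in I}d_jp_j=0,\qquad\sum_{k=1}^l\lambda_kt_k=0.$$

Note that $a_j^i=0$ for all $i$ whenever $j\notin I$.

**Theorem 4.** *Theorems 2 and 3 hold with $(P_\Phi)$ and $(D_\Phi)$ in place of $(P)$ and $(D)$.*

*Proof.* It suffices to show that, for $f_i=\Phi_i^+$, the problems $(D)$ and $(D_\Phi)$ have the same objective values in $\mathbb R^l$.

Given a feasible point of $(D_\Phi)$, put $q_j=d_jp_j$ for all $j$. Then $(a,q,d,\lambda,t)\in Y$. Moreover, $(d_jg_j)^*(q_j)$ equals $d_jg_j^*(p_j)$ for $j\in I$ and $0$ for $j\notin I$. By Proposition 2, $h=h^\Phi$ at these points.

Conversely, let $h$ be finite at $(a,q,d,\lambda,t)\in Y$. Proposition 2 gives $a^i\geqq0$ and $\Phi_i^0(a^i)\le1$, and in particular $d\geqq0$. If $d_j=0$, then $q_j=0$, because the conjugate of the zero function is finite only at the origin. Put $I=\{j:d_j>0\}$, with $p_j=q_j/d_j$ for $j\in I$ and $p_j=0$ otherwise. This is a feasible point of $(D_\Phi)$ with $q_j=d_jp_j$ for all $j$, so it has the same objective value. □

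# 5 The location model with sets as existing facilities

Let $\mathcal A=\{A_1,\dots,A_m\}$ be a family of nonempty convex subsets of $X$, and let $\gamma_1,\dots,\gamma_m$ be continuous norms on $X$. Put

$$\delta_j(x)=\inf_{y\in A_j}\gamma_j(x-y),\qquad\delta=(\delta_1,\dots,\delta_m).$$

For monotonic norms $\Phi_i$, the location problem is

$$(P_\Phi(\mathcal A))\qquad\operatorname*{v-min}_{x\in X}\ \big(\Phi_1(\delta(x)),\dots,\Phi_l(\delta(x))\big).$$

Its dual $(D_\Phi(\mathcal A))$ is $(D_\Phi)$ with $g_j=\delta_j$. We now obtain Theorems 10 and 11 of [11].

**Theorem 5.** *Weak duality, in the sense of Theorem 2, holds between $(P_\Phi(\mathcal A))$ and $(D_\Phi(\mathcal A))$. If $\bar x$ is properly efficient for $(P_\Phi(\mathcal A))$, then $(D_\Phi(\mathcal A))$ has an efficient solution $(I,a,p,\lambda,t)$ with*

$$\Phi_k(\delta(\bar x))=-\frac1{l\lambda_k}\sum_{j\in I}\Big(\sum_{i=1}^l\lambda_ia_j^i\Big)\delta_j^*(p_j)+t_k,\qquad k=1,\dots,l.$$

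*Proof.* Each $\delta_j$ is convex because $A_j$ and $\gamma_j$ are. It is continuous because $|\delta_j(x)-\delta_j(x')|\le\gamma_j(x-x')$. Since $\delta(x)\geqq0$, we have $\Phi_i(\delta(x))=\Phi_i^+(\delta(x))$, and Theorem 4 applies. □

*Remark 3.* The assumption $\bigcap_j\overline{A_j}=\emptyset$, made in [11], is not needed for this theorem.

# 6 Weber and minimax problems with infimal distances

Given weights $w_j^i>0$, let each $\Phi_i$ be one of the monotonic norms

$$\sum_{j=1}^mw_j^i|y_j|\quad\text{(Weber criterion)},\qquad\max_{1\le j\le m}w_j^i|y_j|\quad\text{(minimax criterion)}.$$

Substitute $a_j^i=w_j^ib_j^i$ with $b_j^i\ge0$, so that $d_j=\sum_i\lambda_iw_j^ib_j^i$. The constraint $\Phi_i^0(a^i)\le1$ becomes $\max_jb_j^i\le1$ for a Weber criterion and $\sum_jb_j^i\le1$ for a minimax criterion.

Theorem 5 now gives the remaining duality theorems of [11]:

- One criterion of each kind, with common weights, gives the biobjective Weber–minimax problem (Theorems 12 and 13 there).
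- Weber criteria alone give the multiobjective Weber problem (Theorems 14 and 15).
- Minimax criteria alone give the multiobjective minimax problem (Theorems 16 and 17).
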